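# The Orthogonal Greedy Algorithm as an Order-Optimal Regularization Method for Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonal greedy algorithm adds one node at a time to a network and refits the outer weights by unconstrained least squares. For general dictionaries these weights can be arbitrarily large. We prove that this does not happen for elliptic dictionaries. This class contains ReLU$^k$ networks with a polynomial part on spheres of any dimension, and periodic Matérn networks. Until the discrepancy principle stops the iteration, the $\ell^1$-norm of the weights stays below a constant multiple of the variation norm of the unknown function. Hence the algorithm, without penalty or constraint, is an order-optimal regularization method in all stronger norms at once.

The network size also adapts to the target. For exact data from a network with $N$ arbitrarily placed nodes, the error after $n$ steps decays like $e^{-cn/N}$. Finally, for ReLU$^k$ networks with a polynomial part on a Euclidean ball, we prove the bound on the weights up to a logarithmic factor.

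**Keywords:** Orthogonal Greedy Algorithm, Iterative Regularization, Discrepancy Principle, Variation Norm, Neural Networks

**AMS Subject Classification:** 41A46, 47A52, 65J20, 68T07

## 1 Introduction

A network with one hidden layer is a sum $f_n=\sum_{i=1}^n c_ig_{\theta_i}$ of nodes $g_\theta$ from a dictionary. Greedy algorithms build such sums one node at a time. Their natural targets are the functions $f=\int g_\theta\,d\mu(\theta)$, where $\mu$ has total variation at most $B$. If $f$ is known only up to an $L^2$-error $\delta$, then recovering it in a stronger norm is an ill-posed problem.

Burger and Hofinger [4] showed that a suitably stopped greedy algorithm regularizes this problem. For nodes bounded in $H^s$ they obtained the rate $\delta^{(s-r)/(3s)}$ in $H^r$. Their algorithm must be given $B$, and its stability comes from the constraint $\sum|c_i|\le B$. Later methods enlarge such a constraint adaptively or replace it by a penalty (cf. [9, 11, 19]).

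The *orthogonal greedy algorithm* (cf. [2, 6]) has neither. Siegel and Xu [15] proved that it attains the entropy rate of the dictionary, which is $n^{-1/2-(2k+1)/(2d)}$ for ReLU$^k$ nodes in $d$ variables (see also [12], and [14] for its use in solving differential equations). Three questions remain:

- *Size of the weights:* there are dictionaries for which three steps produce arbitrarily large weights [15, Proposition 1]. Siegel and Xu asked whether some greedy algorithm combines their rate with an $\ell^1$-bound. Recent work imposes a budget on the weights because of this example (cf. [3]).

- *Stronger norms:* without a bound on the weights, the argument of [4] does not apply. Does early stopping alone regularize?

- *Size of the network:* entropy bounds describe the worst target. They do not say whether the algorithm needs fewer nodes for a simple one.

We answer these questions for dictionaries whose Gram kernel is that of an elliptic operator. Theorem 3.7 states that every iterate, up to and including the one selected by the discrepancy principle, satisfies

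$$\sum_{i=1}^n|c_i|\le CB. \tag{1.1}$$

The constant does not depend on the target, the noise or $n$. It follows that in every norm the error is within a constant factor of the best worst-case error of any method, even of one that knows $B$. In our examples the rate in $H^r$ is $\delta^{(s-r)/s}$.

For exact data, Theorem 3.10 replaces the dimension $d$ in the rate of [15] by the dimension of the support of $\mu$. For finite support the convergence is exponential. Known recovery results for this algorithm need a restricted isometry property [21] or special kernels [7]. No incoherence or separation is needed here.

The reason for all this is local. The algorithm can place a node close to an earlier one only if the *true* measure $\mu$, or the noise, is large nearby (Proposition 3.4). This resembles the local efficiency of error estimators for finite elements (cf. [18]). We derive it from a Caccioppoli inequality that holds for every configuration of nodes. Related cutoff arguments were used for kernel interpolation at quasi-uniform points in [8]. Stability is also known for prescribed quasi-uniform ReLU$^k$ nodes [13] and for greedy kernel methods with a restricted search [20]. Here the nodes are in general far from quasi-uniform, and the search is unrestricted.

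Section 2 describes the algorithm, and Section 3 contains the main results. In Section 4 we verify the assumptions for ridge constructions and radial basis functions. Section 5 treats the ball, where ellipticity fails and we lose a factor $\log^3(2+B/\delta)$. Analytic activation functions are not covered, and our constants depend on the dimension.

## 2 Orthogonal Greedy Approximation

### 2.1 Preliminaries

Let $H$ be a real Hilbert space and $(g_\theta)_{\theta\in P}$ a bounded measurable family in $H$. For a signed measure $\mu$ on $P$ with total variation $\|\mu\|$, and for $v\in H$, we write

$$f_\mu=\int_Pg_\theta\,d\mu(\theta),\qquad \mathcal K_B=\{f_\mu:\|\mu\|\le B\},\qquad \hat v(\theta)=\langle v,g_\theta\rangle .$$

Throughout, the unknown function and the data satisfy

$$f=f_\mu,\qquad\|\mu\|\le B,\qquad\|f^\delta-f\|\le\delta ,$$

where $\delta=0$ is allowed.

### 2.2 The Algorithm

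**Algorithm 2.1** (Orthogonal greedy algorithm with discrepancy principle).

*Initialization:* Choose $\gamma\in(0,1]$ and $\tau>1$. Set $f_0=0$ and $r_0=f^\delta$.

*Iteration:* **for** $j=1,2,\dots$, **while** $\|r_{j-1}\|>\tau\delta$, **do**

- Find $\theta_j\in P$ with $|\hat r_{j-1}(\theta_j)|\ge\gamma m_j$, where $m_j=\sup_P|\hat r_{j-1}|$.
- Let $f_j$ be the orthogonal projection of $f^\delta$ onto the span of $g_{\theta_1},\dots,g_{\theta_j}$, and set $r_j=f^\delta-f_j$.

The stopping index is denoted by $n_*$. Whenever step $n\ge1$ is carried out, we write

$$f_n=\sum_{i=1}^nc_ig_{\theta_i},\qquad\sigma=\|r_{n-1}\|>\tau\delta,\qquad\Lambda=B/\sigma .$$

Constants $c,C>0$ may depend on the dictionary, on $\gamma$ and on $\tau$, but never on $f,f^\delta,B,\delta$ or $n$. The symbol $\simeq$ denotes two-sided bounds with such constants.

The first lemma holds for every dictionary. Its first estimate is standard (cf. [2, 6]).

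**Lemma 2.2.** *If step $n$ is carried out, then $\Lambda\ge c$ and*

$$m_j\ge(1-\tau^{-1})\,\|r_{j-1}\|^2/B\qquad(j\le n). \tag{2.1}$$

*If $\psi\in H$ satisfies $\hat\psi(\theta_i)=\operatorname{sgn}c_i$ for all $i\le n$, then*

$$\sum_{i=1}^n|c_i|\le B\sup_P|\hat\psi|+2\sigma\|\psi\|. \tag{2.2}$$

*Proof.* The residual norms decrease, so $\sigma\le\|f^\delta\|\le CB+\sigma/\tau$. This gives $\Lambda\ge c$. By orthogonality,

$$\|r_{j-1}\|^2=\langle r_{j-1},f^\delta\rangle\le Bm_j+\delta\|r_{j-1}\|,$$

which gives (2.1). Finally $\sum|c_i|=\langle f_n,\psi\rangle=\int\hat\psi\,d\mu+\langle f_n-f,\psi\rangle$, and $\|f_n-f\|\le\|r_n\|+\delta\le2\sigma$. □

Since $\hat r_{j-1}$ vanishes at $\theta_1,\dots,\theta_{j-1}$ and $m_j>0$, the selected parameters are distinct.

## 3 Stability in Presence of Noise

By (2.2), we need a function that interpolates the signs of the weights and has norm $O(\Lambda)$. We shall build it from disjoint bumps. Narrow bumps have large norms, so we must control how closely the selected parameters cluster.

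### 3.1 Elliptic Dictionaries

**Standard Assumptions 3.1.** A dictionary is *elliptic of smoothness $s>0$* if the following conditions hold with $t=s+d/2$:

- $P$ is a compact $d$-dimensional Riemannian manifold without boundary, with distance $\rho$.
- The map $v\mapsto\hat v$ is an isomorphism from $H$ onto $H^t(P)$.
- $\langle v,w\rangle=(A\hat v,\hat w)_{L^2(P)}$ for a pseudodifferential operator $A$ with symbol of class $S^{2t}_{1,0}$.

We also allow nodes that are determined only up to sign. This means that $P$ is the quotient of a manifold by a fixed-point-free isometric involution that sends $g_\theta$ to $-g_\theta$, and $H^t(P)$ consists of the odd functions. On each small ball we then fix one of the two lifts. Multiplicative cutoffs are even functions. Nothing else changes in the arguments below.

These assumptions are in force for the rest of this section. We identify $v$ with $\hat v$, so that $\langle v,g_\theta\rangle=v(\theta)$.

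Fix $\ell_0\le1$ smaller than a tenth of the injectivity radius. For an open ball $Q=U(\theta,\ell)$, let $\lambda Q=U(\theta,\lambda\ell)$ and

$$u_Q(z)=u(\exp_\theta(\ell z)),\qquad N_Q(u)=\|u_Q\|_{H^t(\mathbb B)},$$

where $\mathbb B$ is the unit ball of $\mathbb R^d$. Fix a radial $\chi\in C_c^\infty(\mathbb B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12\mathbb B$. Let $\chi_Q$ be the corresponding cutoff on $Q$, and put $\nu=\frac12\min(s,1)$. We use four standard facts, valid uniformly for $\ell\le\ell_0$.

**(S1)** If $w$ is supported in $2Q$, then $\|w\|\simeq\ell^{-s}\|w_Q\|_{H^t(\mathbb R^d)}$.

**(S2)** $N_Q(u)\le C\|u\|$, and $|u(\theta)-u(\theta')|\le C(\rho(\theta,\theta')/\ell)^\nu N_Q(u)$ for $\theta'\in Q$.

**(S3)** $N_{2Q}(u)\le C\sup N_{Q'}(u)$, where $Q'$ runs over the balls of radius $\ell/4$ centred in $\overline{2Q}$.

**(S4)** If the $w_i$ have disjoint supports, then $\|\sum w_i\|^2\le C\sum\|w_i\|^2$.

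The first two follow from scaling, Poincaré's inequality and the Sobolev embedding. The third follows from a partition of unity. For (S4), use the Sobolev–Slobodeckij norm in charts and note that at most two of the $w_i$ contribute at any pair of points.

The noise level in a ball is defined as

$$\delta(Q)=\sup\{\langle f^\delta-f,w\rangle:\ \operatorname{supp}w\subset Q,\ \|w\|\le1\}.$$

For disjoint balls $Q_i$ we have

$$\sum_i\delta(Q_i)^2\le C\delta^2. \tag{3.1}$$

Indeed, choose $w_i$ supported in $Q_i$ with $\|w_i\|\le\delta(Q_i)$ and $\langle f^\delta-f,w_i\rangle\ge\frac12\delta(Q_i)^2$, sum over $i$, and apply (S4).

### 3.2 A Local Energy Estimate

The inner product almost commutes with cutoffs.

**Lemma 3.2.** *Let $Q$ have radius $\ell\le\ell_0$, let $u\in H$, and put $m=\sup_P|u|$. For every $\varepsilon>0$,*

$$\big|\,\|\chi_Qu\|^2-\langle u,\chi_Q^2u\rangle\big|\le\ell^{-2s}\big(\varepsilon N_{2Q}(u)^2+C_\varepsilon m^2\big).$$

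*Proof.* The difference on the left equals $([A,\chi_Q]u,\chi_Qu)_{L^2}$. Let $\tilde\chi$ be a rescaled fixed cutoff that equals one on $\frac32Q$ and is supported in $2Q$. Split $u=u_1+u_2$ with $u_1=\tilde\chi u$.

Off the diagonal, the kernel of $A$ is bounded by $C\rho^{-d-2t}$. Hence $|Au_2|\le C\ell^{-2t}m$ on $Q$. Since $[A,\chi_Q]u_2=-\chi_QAu_2$, the contribution of $u_2$ is at most $C\ell^{d-2t}m^2=C\ell^{-2s}m^2$.

For $u_1$ we use normal coordinates at the centre of $Q$. Let $p(x,\xi)$ be the symbol of $A$, cut off to a chart of fixed size and multiplied by the volume density. For $w,w'$ supported in $2Q$,

$$(Aw,w')_{L^2(P)}=\ell^{-2s}\big(p_\ell(z,D)w_Q,w'_Q\big)_{L^2(\mathbb R^d)},\qquad p_\ell(z,\xi)=\ell^{2t}p(\ell z,\xi/\ell).$$

Uniformly in $Q$ we have $|\partial_z^\beta\partial_\xi^\alpha p_\ell|\le C_{\alpha\beta}(\ell+|\xi|)^{2t-|\alpha|}$.

The operator with symbol $p_\ell(z,\xi)\chi(\xi)$ therefore has a bounded kernel, and it contributes at most $C\ell^{-2s}m^2$. The symbols $p_\ell(z,\xi)(1-\chi(\xi))$ form a bounded subset of $S^{2t}_{1,0}$. The commutators of their operators with $\chi(z)$ have order $2t-1$, so they are uniformly bounded from $H^{t-1}$ to $H^{-t}$ (cf. [17, Chapter II]). This part contributes at most

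$$C\ell^{-2s}\|(u_1)_Q\|_{H^{t-1}}\,\|(\chi_Qu)_Q\|_{H^t}.$$

The last factor is at most $CN_{2Q}(u)$. By interpolation between $L^2$ and $H^t$, the preceding norm is at most $\varepsilon'N_{2Q}(u)+C_{\varepsilon'}m$ for every $\varepsilon'>0$. Young's inequality completes the proof. □

The next estimate contains neither the weights nor the positions of the nodes already chosen.

**Lemma 3.3.** *Let $u=r_{j-1}$, $m=m_j$ and $Q_0=U(\theta,\ell)$ with $\ell\le\ell_0$. Then*

$$N_{Q_0/8}(u)^2\le CD,\qquad D=m^2+\ell^{2s}\big(m|\mu|(Q_0)+\delta(Q_0)^2\big).$$

*Proof.* We use an absorption argument as in [16]. Let $\mathcal Q$ be the family of balls $Q=U(\theta',\ell')$ with $\rho(\theta,\theta')+4\ell'\le\ell$, and set

$$G=\sup_{Q\in\mathcal Q}N_{Q/2}(u)^2 .$$

By (S2), $G$ is finite. If $Q\in\mathcal Q$ and $\theta''\in\overline{2Q}$, then $U(\theta'',\ell'/2)\in\mathcal Q$. So (S3) gives $N_{2Q}(u)^2\le CG$.

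The function $u$ vanishes at $\theta_1,\dots,\theta_{j-1}$, and so does $\chi_Q^2u$. Thus $\chi_Q^2u$ is orthogonal to $f_{j-1}$. With (S1) we obtain

$$\langle u,\chi_Q^2u\rangle=\int\chi_Q^2u\,d\mu+\langle f^\delta-f,\chi_Q^2u\rangle\le m|\mu|(Q_0)+C\delta(Q_0)\,\ell'^{-s}N_{2Q}(u).$$

Now (S1), Lemma 3.2 and Young's inequality yield

$$N_{Q/2}(u)^2\le C\ell'^{2s}\|\chi_Qu\|^2\le C\varepsilon N_{2Q}(u)^2+C_\varepsilon D\le C\varepsilon G+C_\varepsilon D .$$

Take the supremum over $\mathcal Q$ and choose $\varepsilon$ small. This gives $G\le CD$. Since $Q_0/4\in\mathcal Q$, the lemma follows. □

### 3.3 Distribution of the Nodes

For $i,j\le n$ we define the truncated distances to the earlier parameters and to all other parameters:

$$\eta_j=\min\Big(\ell_0,\min_{l<j}\rho(\theta_j,\theta_l)\Big),\qquad h_i=\min\Big(\ell_0,\min_{l\le n,\,l\ne i}\rho(\theta_i,\theta_l)\Big). \tag{3.2}$$

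**Proposition 3.4.** *There is a constant $R>8$ with the following property. If $R\eta_j\le\ell_0$, then the ball $Q_j=U(\theta_j,R\eta_j)$ satisfies*

$$(R\eta_j)^{-2s}\le\frac{|\mu|(Q_j)}{m_j}+\frac{\delta(Q_j)^2}{m_j^2}. \tag{3.3}$$

*Proof.* The residual $u=r_{j-1}$ satisfies $|u(\theta_j)|\ge\gamma m_j$, and it vanishes at a point at distance $\eta_j$ from $\theta_j$. Apply (S2) on $Q_j/8$ and then Lemma 3.3:

$$\gamma^2m_j^2\le CR^{-2\nu}\Big(m_j^2+(R\eta_j)^{2s}\big(m_j|\mu|(Q_j)+\delta(Q_j)^2\big)\Big).$$

Here $C$ does not depend on $R$. Choosing $R$ with $CR^{-2\nu}\le\gamma^2/2$ gives (3.3). □

We fix this $R$. Step $j$ is called *fine* if $R\eta_j\le\ell_0$, and *coarse* otherwise. The balls $Q_j$ may overlap on many scales, so we select disjoint ones before summing (3.3).

**Lemma 3.5.** *There is a set $J$ of fine steps such that the balls $Q_j$, $j\in J$, are disjoint and*

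$$\sum_{j\text{ fine}}\eta_j^{-2s}\le C\sum_{j\in J}\eta_j^{-2s}.$$

*Moreover, $\sum_{i\le n}h_i^{-2s}\le C\sum_{j\le n}\eta_j^{-2s}$.*

*Proof.* Go through the fine balls in order of *increasing* radius, and keep a ball if it is disjoint from those already kept. Assign each fine step $i$ to some kept $j$ with $Q_i\cap Q_j\ne\emptyset$ and $\eta_j\le\eta_i$.

Fix $j$ and $l\ge0$, and consider the steps $i$ assigned to $j$ with $2^l\eta_j\le\eta_i<2^{l+1}\eta_j$. Their parameters lie within $2^{l+2}R\eta_j$ of $\theta_j$. They are also $2^l\eta_j$-separated, because the later of two parameters has distance at least its own $\eta_i$ from the earlier one. Hence there are at most $C$ of them. Summing the geometric series in $l$ proves the first claim.

For the second claim we assign to each $i$ an index $j$ with $\eta_j\le h_i$ and $\rho(\theta_i,\theta_j)\le h_i$. If $h_i=\ell_0$, take $j=i$. Otherwise let $\theta_{i'}$ be a nearest neighbour of $\theta_i$, and take $j=\max(i,i')$. The balls $U(\theta_i,h_i/2)$ are disjoint. So at most $C$ indices with $2^l\eta_j\le h_i<2^{l+1}\eta_j$ are assigned to $j$, and we sum over $l$ as before. □

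**Proposition 3.6.** *If step $n$ is carried out, then*

$$\sum_{j\le n}\eta_j^{-2s}\le C\Lambda^2\qquad\text{and}\qquad\sum_{i\le n}h_i^{-2s}\le C\Lambda^2 .$$

*Proof.* By (2.1), $m_j\ge c\sigma^2/B$ for all $j\le n$. Sum (3.3) over $J$ and use (3.1) and $\delta\le\sigma$:

$$\sum_{j\in J}\eta_j^{-2s}\le C\Big(\frac{B^2}{\sigma^2}+\frac{\delta^2B^2}{\sigma^4}\Big)\le C\Lambda^2 .$$

The parameters of the coarse steps are $\ell_0/R$-separated. Their total contribution is therefore bounded by a constant, and $\Lambda\ge c$. Lemma 3.5 gives both claims. □

### 3.4 Bounded Weights and Order Optimality

**Theorem 3.7.** *Under the Standard Assumptions 3.1, every iterate of Algorithm 2.1, including the last one, satisfies*

$$\sum_{i=1}^n|c_i|\le CB .$$

*Proof.* Let $\psi=\sum_i\operatorname{sgn}(c_i)\,\chi_{U(\theta_i,h_i/2)}$. The summands have disjoint supports, so $\sup|\psi|\le1$ and $\psi(\theta_i)=\operatorname{sgn}c_i$. By (S1), (S4) and Proposition 3.6,

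$$\|\psi\|^2\le C\sum_ih_i^{-2s}\le CB^2/\sigma^2 .$$

Insert this into (2.2). □

**Remark 3.8.** The iterates depend only on the data, so we are free to choose the function with which we compare. For arbitrary $f^\delta\in H$, and as long as $r_{n-1}\neq0$, the unstopped iteration satisfies

$$\sum_{i=1}^n|c_i|\le C\inf\big\{\|\mu'\|:\ \|f^\delta-f_{\mu'}\|<\|r_{n-1}\|/\tau\big\}.$$

Thus at every step the weights are, up to a constant, as small as those of $\ell^1$-minimization at the tolerance $\|r_{n-1}\|/\tau$.

Let $\|\cdot\|_X$ be any seminorm on $\bigcup_B\mathcal K_B$. The smallest possible worst-case error is

$$e_X(\delta,B)=\inf_{\mathcal R}\ \sup\big\{\|f-\mathcal R(f^\delta)\|_X:\ f\in\mathcal K_B,\ \|f^\delta-f\|\le\delta\big\}.$$

The infimum runs over all reconstruction maps, which may depend on $\delta$, $B$ and $X$.

**Theorem 3.9.** *For $\delta>0$, Algorithm 2.1 stops after*

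$$n_*\le C(B/\delta)^{2d/(d+2s)} \tag{3.4}$$

*steps. For every seminorm, with a constant independent of the seminorm,*

$$\|f-f_{n_*}\|_X\le C\,e_X(\delta,B).$$

*Proof.* Suppose that step $n$ is carried out, and let $0<\ell\le1$. At most $C\ell^{-d}$ steps have $\eta_j>\ell$. By Proposition 3.6, at most $C\ell^{2s}\Lambda^2$ steps have $\eta_j\le\ell$. Taking $\ell=(1+\Lambda)^{-1/t}$ gives $n\le C\Lambda^{d/t}$. Since $\Lambda\le B/\delta$, this proves (3.4).

Next, put

$$\omega_X(\delta,B)=\sup\{\|v\|_X:\ v\in\mathcal K_B,\ \|v\|\le\delta\}.$$

For each such $v$, both $v$ and $-v$ are consistent with the data $0$. Hence $\omega_X\le e_X$. On the other hand, $\|f-f_{n_*}\|\le(1+\tau)\delta$, and $f-f_{n_*}\in\mathcal K_{CB}$ by Theorem 3.7. By homogeneity, $\|f-f_{n_*}\|_X\le C\omega_X(\delta,B)$. □

The exponent in (3.4) corresponds to the entropy rate of [15]. The new point is that it is reached with bounded weights and optimal errors in all norms. Moreover, the measures $\sum c_i\delta_{\theta_i}$ at the stopping index converge weak-$*$ to $\mu$ as $\delta\to0$. Indeed, they are bounded, and they converge when tested against $H^t(P)$. This excludes the blow-up of weights described in [4] as nonlinear instability.

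### 3.5 Adaptation of the Network Size

For exact data, (3.3) confines all fine steps to the vicinity of the support of $\mu$. This gives rates beyond the entropy bound.

**Theorem 3.10.** *Let $\delta=0$, $N\ge1$ and $0\le\alpha\le d$. Suppose that for each $\ell\in(0,1]$ the support of $\mu$ can be covered by $N\ell^{-\alpha}$ balls of radius $\ell$. Then*

$$\|f-f_n\|\le\begin{cases}CB\,e^{-cn/N}&\text{if }\alpha=0,\\[2pt] C_\alpha B\,n^{-1/2}(N/n)^{s/\alpha}&\text{if }\alpha>0.\end{cases}$$

*In particular, the first estimate holds for every network with $N$ nodes whose weights have $\ell^1$-norm at most $B$.*

*Proof.* By (3.3), the ball $Q_j$ of a fine step meets the support of $\mu$. The parameters of the fine steps with $2^{-l-1}<\eta_j\le2^{-l}$ are $2^{-l-1}$-separated and lie within $R2^{-l}$ of that support. So there are at most $CN2^{l\alpha}$ of them. There are at most $C$ coarse steps. Counting the steps with $\eta_j\le\ell$ by Proposition 3.6, we obtain

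$$n\le C\ell^{2s}\Lambda^2+CN\sum_{l\ge0,\ 2^{-l}\ge\ell}2^{l\alpha}\qquad(0<\ell\le1).$$

If $\alpha=0$, take $\ell=(1+\Lambda)^{-1/s}$. This gives $n\le CN\log(2+\Lambda)$, and hence $\Lambda\ge ce^{cn/N}$.

If $\alpha>0$, the second term is at most $C_1N\ell^{-\alpha}$. For $n\ge2C_1N$, choose $\ell$ such that this equals $n/2$. Then $\Lambda^2\ge c_\alpha n(n/N)^{2s/\alpha}$. For $n<2C_1N$ the same bound follows from $n\le\sum\eta_j^{-2s}\le C\Lambda^2$.

In both cases we conclude with $\|f-f_n\|\le\sigma=B/\Lambda$. □

**Remark 3.11.** The algebraic exponents cannot be improved by any method, even with unbounded weights. Let $\mu$ give mass $B/(2n)$ to each of $2n$ points that are $\ell$-separated, where $\ell\le\ell_0$. The parameters of any network $\tilde f$ with $n$ nodes miss $n$ of the balls of radius $\ell/2$ around these points. If $\psi$ is the sum of the cutoffs of these $n$ balls, then

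$$B/2=\langle f-\tilde f,\psi\rangle\le C\sqrt n\,\ell^{-s}\|f-\tilde f\|.$$

On an $\alpha$-dimensional submanifold we can take $\ell\simeq n^{-1/\alpha}$. The case $\alpha=d$ shows that (3.4) is the optimal network size for accuracy $O(\delta)$ in $H$.

## 4 Applications

### 4.1 Ridge Constructions on the Sphere

Let $k\ge0$ be an integer and $q(z)=z^k\operatorname{sgn}z$. Thus $q$ is the sign function for $k=0$ and the absolute value for $k=1$. We set

$$g_\theta(x)=q(\theta\cdot x)\quad(x,\theta\in S^d),\qquad H=\{v\in L^2(S^d):v(-x)=(-1)^{k+1}v(x)\},\qquad P=S^d/\pm .$$

We have $z_+^k=\frac12(z^k+q(z))$, and the two summands have opposite parity. So this is also the dictionary of a ReLU$^k$ network that contains the homogeneous polynomials of degree $k$ from the start. For $k=1$ these form a linear skip connection. The part of the data that is orthogonal to all such networks is pure noise and is discarded.

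**Proposition 4.1.** *This dictionary is elliptic of smoothness $s=k+\frac12$.*

*Proof.* By the Funk–Hecke formula, $v\mapsto\hat v$ multiplies spherical harmonics of degree $l\equiv k+1\pmod2$ by

$$\lambda_l=\frac{c_{d,k}}{\Gamma\big(\frac{k-l}2+1\big)\,\Gamma\big(\frac{l+k+d+1}2\big)},\qquad c_{d,k}\ne0 .$$

This is a classical Gegenbauer integral (cf. [1, Appendix D]). Since $l-k$ is odd, no $\lambda_l$ vanishes. The reflection formula gives

$$\lambda_l^{-2}=c\,\Gamma\big(\tfrac{l+k+d+1}2\big)^2\big/\,\Gamma\big(\tfrac{l-k}2\big)^2\simeq(1+l)^{2t},\qquad t=k+\tfrac{d+1}2 .$$

Hence $v\mapsto\hat v$ is an isomorphism onto $H^t(P)$.

By Stirling's expansion, $\lambda_l^{-2}=a(l+\frac{d-1}2)$ for a symbol $a$ of order $2t$ on the real line. The numbers $l+\frac{d-1}2$ are the eigenvalues of the first-order elliptic operator $\mathcal D=(-\Delta+(d-1)^2/4)^{1/2}$. A symbol of order $2t$ applied to such an operator is a pseudodifferential operator of class $S^{2t}_{1,0}$ [17, Chapter XII]. The operator $A=a(\mathcal D)$ commutes with the antipodal map and has the required property. □

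Suppose, for example, that all inner weights of the target lie in an unknown subspace of dimension $p\ge2$. Then Theorem 3.10 gives the rate $n^{-1/2-(2k+1)/(2(p-1))}$, whose exponent does not depend on $d$.

**Remark 4.2.** Under the lifting $x\mapsto(x,1)/\sqrt{1+|x|^2}$, this dictionary corresponds to the nodes $q(a\cdot x+b)$ with $|a|^2+b^2=1$ in $L^2(\mathbb R^d,(1+|x|^2)^{-t}dx)$. So the results also hold for networks with biases in this weighted space. The same lifting shows that for $V$ supported in a fixed bounded subset of $\mathbb R^d$,

$$\Big\|\,\xi\mapsto\int V(x)\,\big(\xi\cdot(x,1)\big)_+^k\,dx\Big\|_{H^t(S^d)}\le C\|V\|_{L^2}. \tag{4.1}$$

Here the part coming from $z^k$ is a polynomial in $\xi$ and is trivially bounded.

### 4.2 Radial Basis Functions

Let $P=\mathbb T^d$, $H=L^2(\mathbb T^d)$ and $g_\theta=\Phi(\cdot-\theta)$, where $\Phi$ has the Fourier coefficients $(1+|\xi|^2)^{-t/2}$ with $t>d/2$. This is a periodized Matérn function. For $t=d+1$ it is a multiple of the periodization of $e^{-|x|}$.

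Up to constants, $\hat v=(1-\Delta)^{-t/2}v$ and $A=(1-\Delta)^t$. Hence the dictionary is elliptic with $s=t-d/2$.

In terms of $\hat v$, Algorithm 2.1 is the $f$-greedy algorithm of kernel interpolation in $H^t$ (cf. [20]). If $\mu$ is a probability measure and $\delta=0$, the $c_i$ are the optimal kernel quadrature weights at the greedy points. By Theorem 3.7, the sums of their absolute values are bounded uniformly in $n$ and $\mu$.

### 4.3 Convergence in Stronger Norms

**Corollary 4.3.** *For the dictionaries of Sections 4.1 and 4.2, let $0<\delta\le B$ and $0<r<s$. Then*

$$\|f-f_{n_*}\|_{H^r}\le C_r\,B^{r/s}\,\delta^{(s-r)/s}.$$

*No method has a better worst-case order as $\delta\to0$.*

*Proof.* In both examples, the part of a node with frequencies of size $\lambda\ge1$ has $L^2$-norm at most $C\lambda^{d/2-t}=C\lambda^{-s}$. By Theorem 3.7, the corresponding part of $f-f_{n_*}$ has norm at most $C\min(\delta,B\lambda^{-s})$. Multiplying by $\lambda^r$ and summing over dyadic $\lambda$ gives the estimate.

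Conversely, apply a smooth spectral cutoff at large frequencies of size $\lambda$ to a Dirac measure. The resulting measure $\mu'$ has bounded total variation. It satisfies $\|f_{\mu'}\|\simeq\lambda^{-s}$ and $\|f_{\mu'}\|_{H^r}\simeq\lambda^{r-s}$. The choice $\lambda\simeq(B/\delta)^{1/s}$ gives the matching lower bound for $\omega_{H^r}\le e_{H^r}$. □

For ReLU networks, the gradient is thus recovered at the optimal rate $\delta^{1/3}$, although the algorithm uses only $L^2$ inner products.

## 5 Ridge Constructions on the Ball

Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, with Lebesgue measure. Here the functions $\hat v$ satisfy the range conditions of the Radon transform, which cutoffs destroy. So Lemma 3.3 is not available. We replace it by the dyadic argument behind the Rademacher–Menshov inequality (cf. [10]), and we replace the bumps by ridgelet-type functions (cf. [5]).

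### 5.1 Notations

The networks contain all polynomials of degree at most $k$ from the start. Accordingly, $H$ is the orthogonal complement of these polynomials in $L^2(\Omega)$, and the data are projected onto $H$. The node $g_\theta$ is the projection onto $H$ of

$$(\omega\cdot x-\cos\varphi)_+^k,\qquad\theta=(\omega,\varphi)\in S^{d-1}\times(0,\pi).$$

All other biases give polynomials on $\Omega$, so this is the full ReLU$^k$ dictionary.

The parameters $(\omega,\varphi)$ and $(-\omega,\pi-\varphi)$ give the same node up to sign. Let $P$ be the quotient, with the product metric $\rho$. Unless stated otherwise we use a representative with $\varphi\le\pi/2$. Then $\varphi=\varphi(\theta)$ is a 1-Lipschitz function on $P$.

We keep $s=k+\frac12$ and $t=s+d/2$. A ball $U(\theta,\ell)$ is *admissible* if $\ell\le\varphi(\theta)/100$. We put

$$W(\theta,\ell)=\ell^{-2s}\varphi(\theta)^{-2k-d}.$$

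The ridge function is supported in a cap of radius $O(\varphi)$ and height $O(\varphi^2)$. Hence

$$\|g_\theta\|^2\le C\varphi^{4k+d+1}=C/W(\theta,\varphi). \tag{5.1}$$

### 5.2 Local Estimates

**Lemma 5.1.** *For each admissible ball $Q=U(\theta,\ell)$ there is a seminorm $E_Q$ on $H$ such that*

$$|\hat v(\theta)-\hat v(\theta')|\le C\Big(\frac{\rho(\theta,\theta')}\ell\Big)^\nu\Big(\sup_P|\hat v|+W(\theta,\ell)^{-1/2}E_Q(v)\Big)\qquad(\theta'\in Q/4). \tag{5.2}$$

*For disjoint admissible balls whose centres satisfy $\varphi\ge\varphi_0$,*

$$\sum_QE_Q(v)^2\le C\log(2+1/\varphi_0)\,\|v\|^2. \tag{5.3}$$

*Proof.* By Vitali's lemma there are balls $Z=U(\theta_Z,\varphi_Z/10)$, with $\theta_Z=(\omega_Z,\varphi_Z)$, such that the balls $Z/2$ cover $P$ and the balls $Z/10$ are disjoint. The ridge functions with parameters in $Z$, represented near $\theta_Z$, are supported in the cap

$$C_Z=\{x\in\Omega:\omega_Z\cdot x>\cos2\varphi_Z\}.$$

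Rotate so that $\omega_Z=e_d$, and substitute $x=(\varphi_Zx'_\perp,\,1-\varphi_Z^2x'_d)$. The Jacobian is $\varphi_Z^{d+1}$, and $C_Z$ becomes a subset of a fixed bounded set. Moreover,

$$\omega\cdot x-\cos\varphi=\varphi_Z^2\,\xi\cdot(x',1),\qquad\xi=\Big(\frac{\omega_\perp}{\varphi_Z},\,-\omega_d,\,\frac{\omega_d-\cos\varphi}{\varphi_Z^2}\Big).$$

In the rescaled coordinates of $Z$, all derivatives of $\xi$ are uniformly bounded, and $|\xi|\simeq1$. Since $\omega_d\simeq1$ and $\sin\varphi\simeq\varphi_Z$, the map $\xi/|\xi|$ is a diffeomorphism onto its image, with uniform bounds. Thus (4.1) gives

$$\|\hat v_Z\|_{H^t(\mathbb B)}^2\le C\varphi_Z^{4k+d+1}\|v\|^2_{L^2(C_Z)}. \tag{5.4}$$

Given $Q$, choose $Z$ with $\theta\in Z/2$, so that $Q\subset Z$. In the coordinates of $Z$, take a Euclidean ball $Q'$ of radius $\simeq\ell/\varphi_Z$ whose image lies between $Q/4$ and $Q$. Let $|\cdot|_{t,Q'}$ be the top-order Sobolev–Slobodeckij seminorm on $Q'$, and define

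$$E_Q(v)^2=\varphi_Z^{-(4k+d+1)}\,|\hat v_Z|_{t,Q'}^2 .$$

The Sobolev embedding on $Q'$, rescaled to the unit ball, gives (5.2).

The squares of these seminorms are superadditive on disjoint sets. By (5.4), the sum in (5.3) is therefore at most $C\sum_Z\|v\|^2_{L^2(C_Z)}$, taken over $\varphi_Z\ge\varphi_0/2$. The caps with $\varphi_Z$ in one dyadic interval have bounded overlap. This proves (5.3). □

**Lemma 5.2.** *Let $M=\max(d+1,2k+1)$. For each admissible ball $U(\theta,\ell)$ there is $w=w_{\theta,\ell}\in H$ with $\hat w(\theta)=1$ and*

$$|\hat w(\theta')|\le C\big(1+\rho(\theta,\theta')/\ell\big)^{-M}\qquad(\theta'\in P). \tag{5.5}$$

*If $\ell'/\ell$ and $\varphi(\theta')/\varphi(\theta)$ lie in $[\frac12,2]$, then*

$$|\langle w_{\theta,\ell},w_{\theta',\ell'}\rangle|\le CW(\theta,\ell)\big(1+\rho(\theta,\theta')/\ell\big)^{-M}. \tag{5.6}$$

*Proof.* Choose $\phi\in C_c^\infty(-1,1)$ orthogonal to the polynomials of degree at most $k+M$, with $\int\phi(z)z_+^k\,dz=1$. Let $\zeta$ be a smooth radial probability density on $\mathbb R^{d-1}$ supported in $|y|\le\frac14$. Write $x=(\cos\varphi+z)\omega+y$ with $y\perp\omega$, put $h=\ell\varphi$, and set

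$$w(x)=h^{-k-1}\phi(z/h)\,\varphi^{1-d}\zeta(y/\varphi).$$

This function is supported in $\Omega$, since $3h+\varphi^2/16<\sin^2\varphi$. It belongs to $H$ and satisfies $\hat w(\theta)=1$.

Represent $\theta'=(\omega',\varphi')$ so that $\lambda=\omega\cdot\omega'\ge0$. With $a=\omega'-\lambda\omega$ and $\beta=\lambda\cos\varphi-\cos\varphi'$ we have

$$\omega'\cdot x-\cos\varphi'=\lambda z+a\cdot y+\beta .$$

If $|\beta|>5h+|a|\varphi$, then the left-hand sides of (5.5) and (5.6) vanish. Otherwise, since $1-\lambda\le|a|^2$,

$$c(\varphi+\varphi')|\varphi-\varphi'|\le|\cos\varphi-\cos\varphi'|\le5\ell\varphi+|a|\varphi+|a|^2 .$$

This implies $\rho(\theta,\theta')\le C(\ell+|a|)$. It therefore suffices to prove both estimates with the decay factor $\min(1,(\ell/|a|)^M)$.

For (5.5), write $\hat w(\theta')=\int h^{-k-1}\phi(z/h)F(z)\,dz$, where

$$F(z)=\int\varphi^{1-d}\zeta(y/\varphi)\,(\lambda z+a\cdot y+\beta)_+^k\,dy .$$

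We have $|F^{(k)}|\le k!$ and $|F^{(k+M)}|\le C(|a|\varphi)^{-M}$. Taylor's formula and the vanishing moments of $\phi$ give the claim.

For (5.6), the sizes and supports of the two functions give the bound $Ch^{-2s}\varphi^{1-d}=CW(\theta,\ell)$. If $|a|>\ell$, integrate by parts $M$ times in $y$ in the direction of $a$. In doing so, replace the profile $\phi$ of the second function by its compactly supported primitives. The derivatives fall on factors that vary on the scale $\varphi$, so each integration gains a factor $Ch/(|a|\varphi)=C\ell/|a|$. □

### 5.3 The Bound on the Weights

**Theorem 5.3.** *For the dictionary of Section 5.1, every iterate of Algorithm 2.1 satisfies*

$$\sum_{i=1}^n|c_i|\le CB\log^3\big(2+B/\|r_{n-1}\|\big).$$

*Proof.* Put $L=\log(2+\Lambda)$ and $\varphi_j=\varphi(\theta_j)$. In (3.2), and in the definition of fine steps, replace $\ell_0$ by $\varphi/100$, evaluated at the parameter concerned. The constant $R$ is chosen anew below.

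*Coarse steps.* We have $\|r_{j-1}\|^2-\|r_j\|^2\ge\gamma^2m_j^2/\|g_{\theta_j}\|^2$. With (2.1) and (5.1), this yields

$$\sum_{j\le n}W(\theta_j,\varphi_j)\le CB^2\sum_{j\le n}\frac{\|r_{j-1}\|^2-\|r_j\|^2}{\|r_{j-1}\|^4}\le C\Lambda^2. \tag{5.7}$$

Here the terms with $j<n$ are at most $\|r_j\|^{-2}-\|r_{j-1}\|^{-2}$, and the last term is at most $\sigma^{-2}$. In particular $n\le C\Lambda^2$ and $\log(2+1/\varphi_j)\le CL$. The coarse steps contribute at most $C\Lambda^2$ to $\sum_jW(\theta_j,\eta_j)$.

*Fine steps.* Apply (5.2) to $r_{j-1}$ on $Q_j=U(\theta_j,R\eta_j)$. For a sufficiently large $R$ we obtain, as in Proposition 3.4,

$$W(\theta_j,\eta_j)\le C\,E_{Q_j}(r_{j-1})^2/m_j^2. \tag{5.8}$$

Lemma 3.5 remains true with $W(\theta,\ell)$ in place of $\ell^{-2s}$. Indeed, whenever its proof assigns $i$ to $j$, we have $\rho(\theta_i,\theta_j)\le\varphi_i/50$, and hence $\varphi_i\simeq\varphi_j$. Let $J$ be the resulting set of steps with disjoint balls.

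For $l\ge0$, let $J_l$ consist of the $j\in J$ with $2^l\sigma\le\|r_{j-1}\|<2^{l+1}\sigma$. If $J_l$ is not empty, let $j_l$ be its smallest element. The vectors $v_i=r_{i-1}-r_i$ for $i<n$ and $v_n=r_{n-1}$ are mutually orthogonal, and $r_{j-1}=\sum_{i=j}^nv_i$.

For a dyadic interval $I$ of indices, put $v_I=\sum_{i\in I}v_i$. Each interval $[j,n]$ is a disjoint union of at most $CL$ dyadic intervals. So for $j\in J_l$,

$$E_{Q_j}(r_{j-1})^2\le CL\sum_{I\subset[j_l,n]}E_{Q_j}(v_I)^2 .$$

Each index lies in at most $CL$ of these intervals. By orthogonality, $\sum_I\|v_I\|^2\le CL\,4^l\sigma^2$. Therefore (5.3) gives

$$\sum_{j\in J_l}E_{Q_j}(r_{j-1})^2\le CL^34^l\sigma^2 .$$

By (2.1), $m_j\ge c4^l\sigma^2/B$ on $J_l$. We sum (5.8) over $l$, add the coarse steps, and apply Lemma 3.5:

$$\sum_{i\le n}W(\theta_i,h_i)\le CL^3\Lambda^2. \tag{5.9}$$

In particular, the numbers $h_i$ lie in at most $CL$ dyadic intervals, and so do the numbers $\varphi_i$.

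*Interpolation of the signs.* Let $w_i=w_{\theta_i,\kappa h_i}$ with $0<\kappa\le1$. The parameters with $h_i$ in one dyadic interval are separated on that scale. Since $M>d$, (5.5) gives for every $\theta\in P$

$$\sum_{i:\ \rho(\theta,\theta_i)\ge h_i/2}|\hat w_i(\theta)|\le CL\kappa^M .$$

Choose $\kappa=cL^{-1/M}$ so that the right-hand side is at most $\frac12$. Then the matrix $(\hat w_i(\theta_j))$ is diagonally dominant. Hence there are $|b_i|\le2$ such that $\psi=\sum b_iw_i$ satisfies $\hat\psi(\theta_j)=\operatorname{sgn}c_j$ for all $j$. Each $\theta$ lies in at most one ball $U(\theta_i,h_i/2)$, so $\sup|\hat\psi|\le C$.

Split the indices into $CL^2$ classes according to the dyadic sizes of $h_i$ and $\varphi_i$. Within each class, use (5.6) and Schur's test. Between the classes, use the Cauchy–Schwarz inequality. Since $\kappa^{-2s}\le CL$, (5.9) gives

$$\|\psi\|^2\le CL^2\kappa^{-2s}\sum_iW(\theta_i,h_i)\le CL^6\Lambda^2 .$$

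The theorem follows from (2.2). □

For $0<\delta\le B$ the algorithm stops, by (5.7). The ridge functions are bounded in the Besov space $B^s_{2,\infty}(\Omega)$. By interpolation, the error of the final network, including its polynomial part, is therefore at most

$$C_r\,\delta^{(s-r)/s}\big(B\log^3(2+B/\delta)\big)^{r/s}$$

in $H^r(\Omega)$ for every $0<r<k+\frac12$. We do not know whether the logarithm is necessary on the ball.
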